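# Which Facts Survive Translation? Fault Tolerance and Zipf's Law for Factual Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract:** A perigraphic process is a stationary source whose texts reveal, at a power-law rate, the bits of a fixed algorithmically random sequence. Dębowski proposed these bits as a model of factual knowledge and proved that no finite-state process is perigraphic. We ask which facts survive translation, which we model as an invertible stationary code. We consider aperiodic ergodic processes over finite alphabets and power laws that hold with high probability at all large text lengths. In this setting, the exponent at which a sequence can be read from every translation equals the exponent at which it can be read after an adversary alters a small positive fraction of the text. Processes that convey random facts in this fault-tolerant way lie at a positive Ornstein distance from all computable processes and from all hidden Markov processes with a stationary countable-state hidden chain. We determine the supremum of tolerable error rates as a function of the entropy rate, exactly for the binary alphabet and within a factor of two otherwise. Finally, we construct mixing hierarchical processes that approach the binary limit and whose facts are read by one fixed algorithm from every translation, without knowledge of the code.

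**Keywords:** perigraphic processes; Hilberg's hypothesis; isomorphism invariants; error correction; hidden Markov processes; algorithmic randomness

## 1. Introduction

This article identifies the part of the factual knowledge conveyed by a random text that does not depend on the code in which the text is written. Section 1.1 explains why the semantic argument against finite-state language models needs such a result. Section 1.2 states what we prove.

### 1.1. Background and Related Work

Chomsky rejected finite-state models of language on syntactic grounds [1]. Dębowski gave a different, hypothetical argument, based on meaning [2]. He modeled factual knowledge as an algorithmically random binary sequence, and called a process perigraphic if a computable reader recovers a power-law number of these bits from a finite text [3]. He showed that finite-state processes are never perigraphic, even when their parameters are uncomputable. He also exhibited simple perigraphic sources, called Oracle processes.

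If these bits model meaning, they should be preserved by translation. Shannon already proposed to identify information with what is invariant under reversible recoding [4]. Oracle processes fail this test. A nondegenerate Oracle process is a function of a mixing countable-state Markov chain, so by Ornstein's theory [5,6] an invertible stationary code turns it into a sequence of independent symbols. The translated text determines the original, but it is a finite-state process and hence not perigraphic. We therefore need to know whether any facts survive all translations, and which ones.

The concluding section of [2] raises an apparently unrelated idea, namely that advanced syntax serves to protect meanings against errors, at some cost in redundancy. A similar idea appears in evolutionary models of language [7]. We show that invariance under translation and protection against errors are the same property.

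The closest result that we know comes from computability theory. Hirschfeldt, Jockusch, Kuyper, and Schupp [8] (Theorem 3.7) proved that a set computable from every density-zero corruption of a sequence is computable from every corruption of sufficiently small upper density. Their theorem involves neither stationary codes nor rates. In ergodic theory, Ornstein and Weiss [9] proved that entropy is essentially the only isomorphism invariant that can be estimated from samples of all ergodic processes. Gutman and Hochman [10] extended this to smaller classes by perturbing generating partitions so as to mislead an estimator. We also perturb generating partitions, in order to characterize the readers that cannot be misled. Other borrowed techniques are credited where they are used.

### 1.2. Results and Organization of the Article

We define translations in Section 2. They are stationary codes, so they preserve the length of the text. We then prove four main results.

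- **The translation theorem (Section 3).** For every aperiodic ergodic process and every binary sequence, the reading exponent in the worst translation equals the fault-tolerant reading exponent. One translation is the worst for all sequences at once. The exponents refer to all large lengths and to confidence arbitrarily close to one. The reader and the tolerated error rate may depend on the confidence.
- **A wider refutation (Section 4).** A process with fault-tolerant random facts cannot be approximated in Ornstein's distance by computable processes. Nor can it be approximated by hidden Markov processes with a stationary countable-state hidden chain and arbitrary real parameters.
- **The cost in redundancy (Section 5).** We find the exact tradeoff between the entropy rate and the tolerable error rate for the binary alphabet. For other alphabets, we determine the error rate within a factor of two.
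- **Texts that decipher themselves (Section 6).** We construct hierarchical processes that approach this tradeoff and have any prescribed rational exponent in $(0,1)$. One algorithm reads their facts, at the full exponent, from every translation.

The last result provides a single knowledge extractor for a class of processes closed under translation, cf. the question in [2] (Section 7.6). As in [2], any application to natural language is hypothetical. Section 7 discusses the scope of the results and Section 8 concludes. The proofs are collected in Appendix A.

## 2. Translations and Renderings

Unless stated otherwise, a process $X=(X_t)_{t\in\mathbb Z}$ is stationary and takes values in a finite alphabet $\mathbb X=\{0,\dots,q-1\}$, where $q\ge2$. We write $X_j^k$ for blocks, $T$ for the shift, and $h(X)$ for the entropy rate. Logarithms are binary, $H_2$ is the binary entropy function, and $\mathrm{TV}$ is the total variation distance. An ergodic process is **aperiodic** if its law has no atoms. For strings of equal length, $d(x,y)$ is the fraction of positions at which they differ.

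Let $R=(R_t)_{t\in\mathbb Z}$ be independent uniform variables on $[0,1]$, independent of $X$.

**Definition 1** (rendering and translation). *A process $Y$ is a **rendering** of $X$ if $Y_t=\phi(T^tX,T^tR)$ for a measurable function $\phi$ with finitely many values. The rendering is **$\epsilon$-intelligible** if $P(\phi'(Y)\ne X_0)<\epsilon$ for some measurable $\phi'$. It is a **translation** if $\phi$ does not depend on $R$ and $X_0=\phi'(Y)$ almost surely for some measurable $\phi'$.*

Translations are the isomorphisms of ergodic theory. Renderings also allow free variation and loss of information. The functions $\phi$ and $\phi'$ need not be computable. If $X$ is ergodic, then so is $(X,R)$, and the ergodic theorem applies jointly to $X$ and its renderings.

A **finite code** of radius $\rho$ computes its output at time $t$ by a fixed function of the input symbols at times $t-\rho,\dots,t+\rho$. A **randomized finite code** may also use the first $\rho$ binary digits of each of $R_{t-\rho},\dots,R_{t+\rho}$. On a finite string, a code outputs $0$ wherever its window does not fit. For the same random digits, a code $e$ satisfies

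$$d(e(x),e(y))\le(2\rho+1)\,d(x,y).\tag{1}$$

Every rendering is approximated, with an arbitrarily small probability of error per symbol, by a randomized finite code. Randomization is unnecessary if $\phi$ ignores $R$.

We need the following strong form of Krieger's generator theorem. It comes from the method of Burton and Rothstein, developed in [11]. The statement below is Lemma 16 and Proposition 17 of Quas and Soo [12], applied to the full shift.

**Density of translations.** *Let $X$ be aperiodic and ergodic, with $h(X)<\log|\mathbb Y|$. Let $(X,Z)$ be jointly stationary and ergodic, where $Z$ takes values in $\mathbb Y$ and $h(Z)\ge h(X)$. Then there are translations $Y^{(i)}$ of $X$ over $\mathbb Y$ such that the finite-dimensional distributions of $(X,Y^{(i)})$ converge to those of $(X,Z)$.*

## 3. Fault-Tolerant Facts

We first recall the notions of [2,3]. Let $K$ denote prefix Kolmogorov complexity [13]. A binary sequence $z$ is **random** if $K(z_1^k)\ge k-O(1)$. A **knowledge extractor** is a total computable function $g(k,x)\in\{0,1,2\}$ of an index $k$ and a string $x$. Its first mistake occurs at

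$$U^{g,z}(x):=\min\{k\ge1:g(k,x)\ne z_k\}.$$

With $\operatorname{hilb}s(n):=\limsup_n\log\max\{1,s(n)\}/\log n$, put

$$\beta^+(X):=\sup_{g,z}\ \operatorname{hilb}\mathbf E\,U^{g,z}(X_1^n),\qquad \beta_K(X):=\operatorname{hilb}\big[\mathbf E\,K(X_1^n)-nh(X)\big],$$

where $z$ ranges over random sequences. The process is **perigraphic** if $\beta^+(X)>0$. The theorem about facts and words gives $\beta^+\le\beta_K$ [2] (inequality (53)).

We now let an adversary edit the text within its alphabet. Define

$$U^{g,z}_\epsilon(x):=\min\{U^{g,z}(y):|y|=|x|,\ d(x,y)\le\epsilon\}.$$

We say that $g$ **reads** $z$ from $X$ with parameters $(b,\epsilon,\eta)$, where $b>0$, if

$$P\big(U_\epsilon^{g,z}(X_1^n)>n^b\big)\ge1-\eta\quad\text{for all sufficiently large }n.\tag{2}$$

**Definition 2** (reading exponents). *Let $z$ be any binary sequence.*

- *The **regular exponent** $\beta_z^-(X)$ is the supremum of $b$ such that, for every $\eta>0$, some extractor reads $z$ from $X$ with parameters $(b,0,\eta)$.*
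- *The **fault-tolerant exponent** $\beta_z^*(X)$ is the supremum of $b$ such that, for every $\eta>0$, some extractor reads $z$ from $X$ with parameters $(b,\epsilon,\eta)$ for some $\epsilon>0$.*

*An empty supremum is zero. The suprema of these exponents over random $z$ are denoted by $\beta^-(X)$ and $\beta^*(X)$. The process is **regularly perigraphic** if $\beta^-(X)>0$, and **fault-tolerantly perigraphic** if $\beta^*(X)>0$.*

Thus

$$\beta^*\le\beta^-\le\beta^+\le\beta_K.\tag{3}$$

Regularity asks that the power law hold at all large lengths, rather than along a subsequence. Oracle processes are regularly perigraphic by the proof of Theorem 9 in [2].

The fault-tolerant exponent obeys a data-processing inequality, even for uncomputable processing.

**Theorem 1.** *If $X$ is ergodic and $Y$ is a rendering of $X$, then $\beta^*_z(Y)\le\beta^*_z(X)$ for every $z$. Equality holds if $Y$ is a translation.*

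Hence fault-tolerant facts can be read from every translation. Our central result is the converse.

**Theorem 2** (translation theorem). *Let $X$ be aperiodic and ergodic, and let $\log|\mathbb Y|>h(X)$. There is a translation $Y$ of $X$ over $\mathbb Y$ such that*

$$\beta_z^-(Y)=\beta_z^*(X)\quad\text{for all binary sequences }z.\tag{4}$$

*Given any translation $Y'$ over $\mathbb Y$, we can make $P(Y_0\ne Y_0')$ arbitrarily small. Consequently,*

$$\min_Y\beta_z^-(Y)=\beta_z^*(X),\qquad\min_Y\beta^-(Y)=\beta^*(X),\tag{5}$$

*where $Y$ ranges over all translations. In particular, all translations of $X$ are regularly perigraphic if and only if $X$ is fault-tolerantly perigraphic.*

The two sides of (4) involve quite different opponents. The adversary in (2) knows the reader and the position of the observed window, and may destroy information. The translator must act in a shift-invariant way, lose no information, and defeat all readers simultaneously.

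## 4. Countable-State Processes

For two distributions on strings of the same length, **Ornstein's distance** $\bar d$ is the minimum of $\mathbf E\,d$ over their couplings. For random strings, $\bar d$ refers to their laws. A process is **computable** if its cylinder probabilities are uniformly computable.

We call $Y$ a **countable-state process** if it is a hidden Markov process whose hidden chain is stationary and has countably many states. The transition and emission probabilities may be arbitrary real numbers. Stationarity of the hidden chain matters, since otherwise the state could record the whole preceding text.

**Theorem 3.** *Suppose that an extractor reads a random sequence from $X$ with parameters $(b,\epsilon,\eta)$.*

*(a) If $Y$ is a countable-state process, or a computable and possibly nonstationary process, over the same alphabet, then*

$$\liminf_{n\to\infty}\bar d(X_1^n,Y_1^n)\ge(1-\eta)\epsilon.\tag{6}$$

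*(b) For every $\ell\ge1$,*

$$\mathbf E\,\bar d\big(P(X_1^\ell\in\cdot\mid X_{-\infty}^0),\,P(X_1^\ell\in\cdot)\big)\ge(1-\eta)\epsilon.\tag{7}$$

The proof combines incompressibility with the block coupling from the theory of very weak Bernoulli processes [14].

Countable-state processes include Oracle processes. They also include stationary concatenations of independent sentences of finite mean length, such as sentences drawn from a probabilistic context-free grammar. Thus, if a language is regularly perigraphic in all its translations, then an infinite lexicon and unbounded embedding within independent sentences do not suffice to model it, even approximately.

## 5. The Cost in Redundancy

We say that $X$ **tolerates** the error rate $\epsilon$ if, for some $g$, some random $z$, and some $b>0$, condition (2) holds for every $\eta>0$. Let $\tau(h)$ be the supremum of error rates tolerated by processes over $\mathbb X$ with $h(X)\ge h$.

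Let $\pi$ be a finitely supported law on the set of probability distributions on $\mathbb X$. For independent $p,p'\sim\pi$, put

$$\Delta_\pi:=\mathbf E\,\mathrm{TV}(p,p'),\qquad\Delta(h):=\sup\{\Delta_\pi:\mathbf E\,H(p)\ge h\}.$$

**Theorem 4.** *For $0<h<\log|\mathbb X|$,*

$$\frac{\Delta(h)}2\le\tau(h)\le\frac{\Delta(h)}{1+\Delta(h)}.\tag{8}$$

*For the binary alphabet, $\tau(h)=\Delta(h)/2$. This curve has the parametric form*

$$h=\int_0^1H_2(p_\lambda(s))\,ds,\qquad\tau=\int_0^1(2s-1)p_\lambda(s)\,ds,\qquad p_\lambda(s):=\frac1{1+2^{-\lambda(2s-1)}},\tag{9}$$

*where $0<\lambda<\infty$.*

In the binary case, $\tau\to1/4$ as $h\to0$. Expanding (9) at $\lambda=0$ gives $1-h\sim(6/\ln2)\,\tau^2$. The necessary redundancy is therefore only quadratic in a small error rate.

The upper bound joins Plotkin's averaging argument [15] with a sequential coupling in the style of Marton [16], applied to many distributions at once. For larger alphabets, it uses the simultaneous sampling of Kleinberg and Tardos [17]. The finite problem behind it is a form of unequal error protection [18], since the facts are protected and the rest of the text is not.

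## 6. Rosetta Processes

We now construct the processes that give the lower bound in (8). Like the random hierarchical association processes of [19], they have constituents at infinitely many levels. Each constituent carries a label, and the rule that expands a label into a string of lower labels depends on the facts. We call them Rosetta processes because their translations can be deciphered.

Fix a rational $\beta\in(0,1)$ and positive integers $c,k_1,L$ with $k_1\ge(c+2)/\beta$. Put $\ell_1:=L$ and, for $j\ge2$,

$$k_j:=2^{j+c}k_{j-1},\qquad s_j:=9\cdot2^{j+c},\qquad r_j:=\lceil2^{(j+c)/\beta}\rceil,\qquad\ell_j:=r_j\ell_{j-1}.$$

Then $r_j\le2^{k_{j-1}}$. Since $\log k_j\sim j^2/2$ and $\log\ell_j\sim j^2/(2\beta)$, we also have

$$k_j=n^{\beta+o(1)}\quad\text{uniformly for }\ell_{j-1}\le n\le\ell_{j+1}.\tag{10}$$

Let $\mathbb F_j$ be the field with $2^{k_j}$ elements, computably identified with $\{0,1\}^{k_j}$. The **labels** of level $j\ge1$ form the set $Q_j:=\mathbb F_j\times\mathbb F_j$. We put $Q_0:=Q_1\times\{1,\dots,L\}$. A label $a\in Q_1$ expands into $(a,1)\cdots(a,L)$.

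For $j\ge2$, a **rule** is a string $u\in\{0,1\}^{7k_j}$. Given $a\in Q_j$, read the $9k_j=s_jk_{j-1}$ bits of $(a,u)$ as the coefficients of a polynomial $F$ of degree less than $s_j$ over $\mathbb F_{j-1}$. Under the rule $u$, the label $a$ expands into

$$(t_1,F(t_1))\,(t_2,F(t_2))\cdots(t_{r_j},F(t_{r_j}))\in Q_{j-1}^{r_j},\tag{11}$$

where $t_1,\dots,t_{r_j}$ are the first $r_j$ field elements. Given rules $u_2,\dots,u_j$, the full expansion of a label from $Q_j$ is a string in $Q_0^{\ell_j}$. We call it a **constituent** of level $j$.

**Definition 3** (Rosetta process). *Fix $\kappa\in(0,1)$, a map $\chi$ from $Q_0$ to distributions on $\mathbb X$, and checksum functions $\mathrm{cs}_j:\{0,1\}^{k_j}\to\{0,1\}^{6k_j}$. For a binary sequence $z$, the process $X^z$ is generated as follows.*

- *The rules are $u_j:=(z_1^{k_j},\mathrm{cs}_j(z_1^{k_j}))$.*
- *The process $V$ is any ergodic process over $Q_0$ whose realizations are concatenations of level-$j$ constituents for every $j$.*
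- *Independently of $V$, the bits $\omega_t$ are independent with $P(\omega_t=0)=\kappa$. We put $N_0=0$ and $N_t-N_{t-1}=\omega_t$.*
- *Given $V$ and $\omega$, the symbols $X_t^z$ are independent with distributions $\chi(V_{N_t})$.*

The process $V$ exists because the admissible sequences form a decreasing intersection of nonempty compact shift-invariant sets. A zero of $\omega$ can be viewed as a hesitation of the speaker.

Recall that $X$ is a **K-process** if $P(T^tX\in C\mid X_{-\infty}^0)\to P(X\in C)$ in mean as $t\to\infty$, for every cylinder set $C$. Such processes are mixing.

**Theorem 5.** *Let $0<h<\log|\mathbb X|$ and $0<\epsilon<\Delta(h)/2$, and let $\beta\in(0,1)$ be rational. We can choose the parameters of the construction and two extractors $g_0,g_1$ so that the following statements hold for every binary sequence $z$ and $X=X^z$.*

*(a) $X$ is a K-process with $h(X)\ge h$ and $\beta_K(X)\le\beta$.*

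*(b) Almost surely, $\liminf_n\log U_\epsilon^{g_0,z}(X_1^n)/\log n\ge\beta$.*

*(c) For every $\epsilon$-intelligible rendering $Y$ of $X$, over any finite alphabet,*

$$\liminf_{n\to\infty}\frac{\log U^{g_1,z}(Y_1^n)}{\log n}\ge\beta\quad\text{almost surely.}\tag{12}$$

*In particular, if $z$ is random, then all four exponents in (3) equal $\beta$.*

In part (c), the rendering may be uncomputable and may be chosen with full knowledge of $z$ and $g_1$. It affects only how soon the reader starts to succeed.

Expansion (11) is a Reed–Solomon code with position tags, as used by Schulman and Zuckerman [20] against insertions and deletions. Randomly delaying a hierarchical sequence to obtain a K-process follows Meilijson [21] and Feldman [22]. Uncountable families of nonisomorphic K-processes go back to Ornstein and Shields [23]. The checksums adapt the idea of tamper detection against a small family of functions [24]. The reader $g_1$ enumerates possible interpretations and verifies them, as in the work of Juba and Sudan [25].

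## 7. Discussion

### 7.1. Does Fault Tolerance Require Syntax?

Theorem 3(b) shows that it requires dependence at every scale. However large $\ell$ is, conditioning on the past moves the law of the next $\ell$ symbols by a fixed positive distance. Theorem 5 shows that a hierarchy of unbounded height suffices. We have not proved that discrete constituents are necessary.

We can also say that invariant facts need almost none of the entropy of the text. By Austin's theorem [26], an ergodic process $X$ of positive entropy rate is isomorphic to the product of an independent sequence and a process $X'$ of arbitrarily small entropy rate. Each of $X$ and $X'$ is then distributed as a rendering of the other. By Theorem 1, they have the same exponent $\beta_z^*$ for every $z$.

### 7.2. Can the Invariant Exponent Be Estimated?

It cannot be estimated consistently on the class of all aperiodic ergodic processes. By Theorem 1, $\beta^*$ is an isomorphism invariant. It is not a function of the entropy rate, since it vanishes for independent sequences and is positive for Rosetta processes with random facts. The impossibility then follows from [9]. Theorem 5(c) shows that invariant facts can nevertheless be learned by one algorithm on a smaller class.

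### 7.3. What Remains Open?

Theorem 2 concerns the regular exponent. For the original exponent $\beta^+$, we prove only that $\beta^+(Y)\ge\beta^*(X)$ for every translation $Y$. We do not know the exact value of $\tau(h)$ for alphabets with three or more symbols. Our extractors are computable but inefficient. Finally, real translations change the length of a text, and it is natural to ask whether Theorem 2 has an analogue for variable-length codes and edit errors.

## 8. Conclusions

For aperiodic ergodic sources and regular power laws, the facts that can be read from every stationary translation are those that can be read despite a small positive rate of adversarial errors. Such facts exist, and they rule out countable-state models as well as finite-state ones. Their cost in redundancy is known exactly for binary texts. Whether human languages convey facts of this kind remains an empirical question.

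## Appendix A. Proofs

When an extractor $g$ and a rational $b>0$ are fixed, we write $g_n(y):=(g(k,y))_{k\le n^b}$ for $|y|=n$, and $z^{[n]}:=z_1^{\lfloor n^b\rfloor}$. Thus $U^{g,z}(y)>n^b$ means that $g_n(y)=z^{[n]}$.

**Proof of Theorem 1.** Suppose that $g$ reads $z$ from $Y$ with parameters $(b,\epsilon,\eta)$, where $\epsilon>0$. Approximate the rendering by a randomized finite code $e$, of radius $\rho$, with error probability less than $\epsilon/2$. By the ergodic theorem, $d(e(X_1^n),Y_1^n)\le\epsilon/2$ with probability tending to one. Hence the event

$$G_n:=\{U^{g,z}_{\epsilon/2}(e(X_1^n))>n^b\}$$

has probability at least $1-2\eta$ for large $n$. By Markov's inequality, $P(G_n\mid X_1^n)>1/2$ with probability at least $1-4\eta$.

Let $g'(k,y)$ be the value that $g(k,e(y))$ takes for more than half of the choices of the random digits, or $2$ if there is no such value. Only finitely many digits are involved, so $g'$ is computable. If $P(G_n\mid X_1^n=x)>1/2$ and $d(x,y)\le\epsilon/(4\rho+2)$, then (1) gives $U^{g',z}(y)>n^b$. Thus $g'$ reads $z$ from $X$ with parameters $(b,\epsilon/(4\rho+2),4\eta)$.

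This proves the inequality. For a translation, we apply it in both directions. □

**Proof of Theorem 2.** Write $h:=h(X)$. By Theorem 1, every translation satisfies $\beta_z^-(Y)\ge\beta_z^*(Y)=\beta_z^*(X)$. It suffices to find a dense set of translations for which $\beta_z^-(Y)\le\beta_z^*(Y)$ for all $z$.

*Step 1: Choice of the translation.* Measurable maps $\psi:\mathbb X^{\mathbb Z}\to\mathbb Y$, modulo null sets, form a complete metric space under the distance $P(\psi(X)\ne\psi'(X))$. Put $Y_t^\psi:=\psi(T^tX)$, and let $\mathcal G$ be the set of $\psi$ for which $Y^\psi$ is a translation.

The set $\mathcal G$ is nonempty by the density of translations, applied to an independent uniform sequence $Z$. Moreover, $\psi\in\mathcal G$ if and only if, for every $k$, some finite code $f$ satisfies $P(f(Y^\psi)_0\ne X_0)<1/k$. Hence $\mathcal G$ is a $G_\delta$ set, and so a Baire space.

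For an extractor $g$, rational numbers $b>0$ and $\eta\in(0,1/2)$, and $n_0\ge1$, let $C(g,b,\eta,n_0)$ be the set of $\psi\in\mathcal G$ such that

$$\max_vP\big(g_n((Y^\psi)_1^n)=v\big)\ge1-\eta\quad\text{for all }n\ge n_0.$$

Block distributions depend continuously on $\psi$, so these countably many sets are closed in $\mathcal G$. Their boundaries are nowhere dense. By Baire's theorem, the maps outside all these boundaries are dense in $\mathcal G$. Fix such a map $\psi$ and put $Y:=Y^\psi$. This choice does not depend on $z$.

Now fix $z$ and rational numbers $0<b<\beta_z^-(Y)$ and $\eta\in(0,1/2)$. There are $g$ and $n_0$ such that

$$P\big(g_n(Y_1^n)=z^{[n]}\big)\ge1-\eta\quad\text{for all }n\ge n_0.\tag{A1}$$

Thus $\psi$ belongs to $C(g,b,\eta,n_0)$. By the choice of $\psi$, so does a ball in $\mathcal G$ of some radius $r>0$ around it.

Call a rendering $Z$ of $Y$ over $\mathbb Y$ *admissible* if $h(Z)\ge h$ and $P(Z_0\ne Y_0)<r$. Apply the density of translations to $(Y,Z)$. The approximating translations of $Y$ are translations of $X$, and they eventually lie in the above ball. Passing to the limit gives

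$$\max_vP\big(g_n(Z_1^n)=v\big)\ge1-\eta\quad\text{for all admissible }Z\text{ and all }n\ge n_0.\tag{A2}$$

*Step 2: Noise restores lost entropy.* By *$\theta$-noise* we mean replacing each symbol, independently with probability $\theta$, by a uniform symbol of $\mathbb Y$. If $Z$ arises from a stationary process $W$ by $\theta$-noise, then

$$h(Z)\ge(1-\theta)h(W)+\theta\log|\mathbb Y|.\tag{A3}$$

To see this, condition on the set $I$ of unreplaced positions in a block, and use the chain-rule bound $H((W_t)_{t\in I})\ge|I|h(W)$.

Fix a rational $\theta\in(0,\min\{1,r/2\})$. Since $h<\log|\mathbb Y|$, we can choose $\epsilon\in(0,\min\{1/2,r/2\})$ such that

$$(1-\theta)\big(h-H_2(\epsilon)-\epsilon\log|\mathbb Y|\big)+\theta\log|\mathbb Y|\ge h.\tag{A4}$$

If $W$ is a rendering of $Y$ with $P(W_0\ne Y_0)\le\epsilon$, Fano's inequality gives $h(W)\ge h-H_2(\epsilon)-\epsilon\log|\mathbb Y|$. By (A3) and (A4), applying $\theta$-noise to $W$ gives an admissible process.

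*Step 3: A new reader.* For $y\in\mathbb Y^N$, put $n:=\lfloor N/2\rfloor$ and let $\tilde y$ be the result of applying $\theta$-noise to $y$. Define

$$q_y(v):=\frac1{N-n+1}\sum_{t=0}^{N-n}P\big(g_n(\tilde y_{t+1}^{t+n})=v\big).$$

If some $v$ has $q_y(v)>1/2$, let $g'(k,y):=v_k$ for $k\le n^b$. In all other cases let $g'(k,y):=2$. This extractor is computable.

Fix $N\ge2n_0$. Let $B$ be the set of $x\in\mathbb Y^N$ for which some $y$ satisfies $d(x,y)\le\epsilon$ and $q_y(z^{[n]})\le1/2$. Choose such a string $y=a(x)$ for each $x\in B$, and put $a(x):=x$ for $x\notin B$. We claim that

$$P(Y_1^N\in B)\le4\eta.\tag{A5}$$

*Step 4: A stationary adversary.* Mark the integers independently with probability $\lambda>0$, independently of $Y$. Starting at each mark, lay down as many consecutive blocks of length $N$ as fit before the next mark. The probability $\alpha_\lambda$ that a block starts at a given position tends to $1/N$ as $\lambda\to0$.

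Independently for each block, with probability $s$, replace its content $x$ by $a(x)$. This changes at most a fraction $\epsilon$ of the symbols. Then apply $\theta'$-noise, and call the result $Z^{s,\theta'}$.

Move $(s,\theta')$ from $(0,0)$ to $(0,\theta)$ and then to $(1,\theta)$, along straight segments. All processes on this path are admissible. On the first segment this follows from (A3), and on the second from Step 2. The probability

$$P\big(g_n((Z^{s,\theta'})_1^n)=z^{[n]}\big)$$

is continuous along the path. By (A2), it lies in $[0,\eta]\cup[1-\eta,1]$. By (A1), it starts in the second interval, so it also ends there.

For $t=0,\dots,N-n$, consider the event that a block starts at position $1-t$. These events are disjoint and independent of $Y$. On each of them, the window $1,\dots,n$ lies inside that block. At the endpoint of the path, we therefore obtain

$$\eta\ge\alpha_\lambda(N-n+1)\,\mathbf E\big[1-q_{a(Y_1^N)}(z^{[n]})\big]\ge\frac{\alpha_\lambda N}{4}P(Y_1^N\in B).$$

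Letting $\lambda\to0$ proves (A5).

The constants $\theta$ and $\epsilon$ do not depend on $N$. Hence $g'$ reads $z$ from $Y$ with parameters $(b',\epsilon,4\eta)$ for every $b'\in(0,b)$. Since $\eta$ was arbitrary, $\beta_z^*(Y)\ge b$. This proves (4), and (5) follows. □

**Proof of Theorem 3.** Let $g$ read the random sequence $z$. We may assume that $b$ is rational. If $Y$ is computable, Shannon–Fano coding gives

$$\lfloor n^b\rfloor-O(1)\le K(z^{[n]})\le-\log P\big(g_n(Y_1^n)=z^{[n]}\big)+2\log n+O(1).$$

Hence $P(g_n(Y_1^n)=z^{[n]})\to0$. By (2), every coupling satisfies $P(d(X_1^n,Y_1^n)>\epsilon)\ge1-\eta-o(1)$. This proves (6) for computable $Y$.

For an arbitrary, possibly nonstationary process $Y$, put

$$\Gamma(Y):=\inf_{Y'\text{ computable}}\ \limsup_{n\to\infty}\bar d\big(Y_1^n,(Y')_1^n\big).$$

The triangle inequality yields

$$\liminf_{n\to\infty}\bar d(X_1^n,Y_1^n)\ge(1-\eta)\epsilon-\Gamma(Y).\tag{A6}$$

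Cut $Y_1^\infty$ into blocks of length $\ell$. Suppose that the conditional law of each block, given the earlier blocks, is at expected $\bar d$-distance at most $\delta$ from a fixed distribution $\nu$. We claim that $\Gamma(Y)\le\delta$. Indeed, couple the successive conditional laws optimally with $\nu$. The new blocks are independent, since each has conditional law $\nu$. Replacing $\nu$ by an arbitrarily close rational distribution makes the new process computable. By convexity of $\bar d$, the claim remains true if we condition on more than the earlier blocks.

In particular, $\Gamma(X)$ is at most the left-hand side of (7). Taking $Y=X$ in (A6) proves (b).

It remains to show that $\Gamma(Y)=0$ for a countable-state process. Including the emitted symbol in the state, write $Y_t$ as a function of a stationary countable-state chain $\xi_t$. All states of positive stationary probability are positive recurrent. Condition on the cyclic subclass containing $\xi_0$, and let $p$ be its period. Under this conditioning, $(\xi_{pt})$ is stationary, irreducible, and aperiodic.

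Given $\delta\in(0,1)$, the convergence theorem for Markov chains provides a multiple $m$ of $p$ such that

$$\mathbf E\,\mathrm{TV}\big(P(\xi_m\in\cdot\mid\xi_0),P(\xi_m\in\cdot)\big)\le\delta.$$

Choose a multiple $\ell\ge m/\delta$ of $p$. Coupling the chains from time $m$ onward shows that the law of $Y_1^\ell$ given $\xi_0$ is at expected distance at most $2\delta$ from its average. By the Markov property, the same holds for every later block. Thus $\Gamma=0$ for the conditioned process.

The law of $Y$ is a countable mixture of these conditioned laws. Keeping finitely many of them and approximating their weights by rationals gives $\Gamma(Y)=0$. □

**Proof of Theorem 4.** The lower bound in (8) follows from Theorem 5(a,b), whose proof below does not use the present theorem.

For the upper bound, first observe that

$$\Delta_\pi=1-\sum_{x\in\mathbb X}\int_0^1\pi\{p:p(x)>s\}^2\,ds.$$

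Hence $\Delta_\pi$ is concave in $\pi$. It follows that $\Delta(h)$ is concave, and therefore continuous on $(0,\log|\mathbb X|)$.

Suppose that $X$ tolerates $\epsilon$ through $g,z,b$, and that $h(X)\ge h$. We may take $b$ and $\epsilon$ rational. For each $n$, put

$$A_v:=\{x\in\mathbb X^n:g_n(y)=v\text{ whenever }d(x,y)\le\epsilon\}.$$

For $v\ne v'$, any strings $x\in A_v$ and $x'\in A_{v'}$ differ in more than $2\lfloor\epsilon n\rfloor$ positions. Otherwise some $y$ would be within distance $\epsilon$ of both.

Since $P(X_1^n\in A_{z^{[n]}})\to1$, we have

$$nh\le H(X_1^n)\le\log|A_{z^{[n]}}|+o(n).$$

Fix a rational $h'\in(0,h)$ and call $v$ *heavy* if $|A_v|\ge2^{h'n}$. For large $n$, the string $z^{[n]}$ is heavy. The list of heavy strings is computable from $n$. If it has $M$ entries, then $K(z^{[n]})\le\log M+O(\log n)$. Since $z$ is random, $M\to\infty$.

We now generate $M$ strings $S^1,\dots,S^M$, uniformly distributed on the respective heavy sets, one position at a time. Let $p_{it}$ be the conditional distribution of the $t$-th symbol of $S^i$ given its own past. At each position, we use fresh randomness shared by all strings.

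- For the binary alphabet, draw a uniform $s\in[0,1]$ and put $S_t^i=1$ if $s<p_{it}(1)$. Strings $i$ and $j$ then disagree with conditional probability $\mathrm{TV}(p_{it},p_{jt})$.
- In general, draw a sequence of independent uniform points $(x,s)\in\mathbb X\times[0,1]$. String $i$ takes the symbol $x$ from the first point with $s<p_{it}(x)$. Two strings agree if the first point accepted by either is accepted by both. This has probability $(1-\mathrm{TV})/(1+\mathrm{TV})$.

Thus the conditional probability of disagreement is at most $\Phi(\mathrm{TV}(p_{it},p_{jt}))$. Here $\Phi(x)=x$ for the binary alphabet and $\Phi(x)=2x/(1+x)$ in general. Both functions are increasing and concave.

Choose $i,j,t$ independently and uniformly, and let $\pi$ be the law of $p_{it}$. The chain rule gives $\mathbf E\,H(p_{it})\ge h'$. Given $t$ and the joint past of all strings, $p_{it}$ and $p_{jt}$ are independent and identically distributed. Concavity of $\Delta_\pi$ therefore gives

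$$\mathbf E\,\mathrm{TV}(p_{it},p_{jt})\le\Delta_\pi\le\Delta(h').$$

By Jensen's inequality,

$$\Big(1-\frac1M\Big)\Big(2\epsilon-\frac2n\Big)\le\mathbf E\,d(S^i,S^j)\le\Phi(\Delta(h')).$$

Letting $n\to\infty$ and then $h'\to h$ proves both upper bounds.

For (9), identify a binary distribution with its probability of $1$, and let $p(s)$ be the quantile function of $\pi$. Then

$$\frac{\Delta_\pi}2=\int_0^1(2s-1)p(s)\,ds.$$

For each $s$, the expression $\lambda(2s-1)p+H_2(p)$ is maximized at $p=p_\lambda(s)$. Hence $p_\lambda$ maximizes the above integral among functions whose mean entropy is at least its own. It is increasing, and its averages over fine partitions define finitely supported laws with no smaller mean entropy. These laws approach its value. Finally, the mean entropy of $p_\lambda$ decreases continuously from $1$ to $0$ as $\lambda$ increases from $0$ to $\infty$. □

**Proof of Theorem 5.** Increasing $\epsilon$ slightly, we may assume that it is rational.

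*Step 1: Parameters.* There is a finite list of rational distributions on $\mathbb X$, possibly with repetitions, whose mean entropy exceeds $h$ and whose mean pairwise distance $\Delta_0$ exceeds $2\epsilon$. Here $\Delta_0=\Delta_\pi$ for the uniform law $\pi$ on the list. To obtain it, take a nearly optimal law in the definition of $\Delta(h)$, move a little mass to the uniform distribution, and approximate by rationals.

Choose a rational $\delta>0$, and then $c$, so that

$$\Delta_0>2\epsilon+12\delta,\qquad6\sum_{j\ge2}\frac{s_j}{r_j}\le\delta.\tag{A7}$$

The second condition can be met because $\beta<1$. Fix $k_1\ge(c+2)/\beta$.

For large $L$, there is a map $\chi$ from $Q_0$ into the list with the following two properties:

$$\frac1L\sum_{i=1}^LH(\chi(a,i))\ge h\quad\text{for all }a\in Q_1,\tag{A8}$$

$$\sum_{t=0}^{m-1}\mathrm{TV}\big(\chi(a,i+t),\chi(a',i'+t)\big)\ge m\Delta_0-\delta L,\tag{A9}$$

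where (A9) is required whenever $(a,i)\ne(a',i')$ and all indices lie in $\{1,\dots,L\}$.

Indeed, choose the values of $\chi$ independently and uniformly from the list. Then (A8) holds with probability tending to one. The sum in (A9) has mean $m\Delta_0$. It depends on at most $2L$ independent values, each of which occurs in at most two terms. By McDiarmid's inequality, it violates (A9) with probability at most $e^{-\delta^2L/4}$. There are at most $|Q_1|^2L^3$ such sums, so a union bound suffices.

Fix such $L$ and $\chi$. Finally, choose a rational $\kappa>0$ with $4\kappa\le\min\{\delta,1/L\}$ and $H_2(2\kappa)\le\delta^2$. We choose the checksums in Step 4.

*Step 2: Different rules give distant sources.* Let $\ell_j\le n<\ell_{j+1}$, where $j\ge2$. A *scheme* $w$ of length $n$ consists of:

- arbitrary rules $u_2,\dots,u_j$;
- a string of $\lceil n/\ell_j\rceil+1$ labels from $Q_j$;
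- an offset $o\in\{0,\dots,\ell_j-1\}$;
- bits $\omega_1^n$ with at most $2\kappa n$ zeros.

The labels expand into a string $v_0v_1\cdots$ over $Q_0$ of length at most $3n$. Put $w_t:=v_{o+N_t}$ for $1\le t\le n$. Since $k_j=o(\ell_j)$ and $H_2(2\kappa)\le\delta^2$, there are at most $2^{\delta^2n+o(n)}$ schemes.

Let $w,w'$ be schemes with $u_j\ne u'_j$. We first bound the longest common subsequence of their expansions. Let $\lambda_i$ be its length at level $i$, divided by the common length of the two strings at that level. We claim that, for $2\le i\le j$,

$$\lambda_{i-1}\le\lambda_i\,\mathbf 1\{u_i=u_i'\}+\frac{2s_i}{r_i},\qquad\text{and}\qquad\lambda_0\le\lambda_1.\tag{A10}$$

Suppose that the level-$i$ strings have length $m$, and fix a common subsequence at level $i-1$. Join two level-$i$ positions by an edge if the subsequence matches a symbol in the expansion of one with a symbol in the expansion of the other. The edges do not cross, so there are at most $2m$ of them.

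Call an edge *exact* if its two labels agree and $u_i=u_i'$. An edge that is not exact corresponds to two different polynomials. By (11), it carries fewer than $s_i$ matches.

Every matching among the exact edges is a common subsequence at level $i$, so it has at most $\lambda_im$ edges. By König's theorem, at most $\lambda_im$ vertices cover all exact edges. Each vertex carries at most $r_i$ matches. This proves the first inequality in (A10). The second follows in the same way, since different labels from $Q_1$ have expansions with no common symbols.

By (A7) and (A10), $\lambda_0\le\delta/3$. Thus every common subsequence at level zero has length at most $\delta n$. The times $t$ with $w_t=w'_t$ and $\omega_t=\omega'_t=1$ define such a subsequence. Hence $w_t=w_t'$ for at most $\delta n+4\kappa n\le2\delta n$ values of $t$.

Cut $\{1,\dots,n\}$ into segments, starting a new one whenever either scheme hesitates or enters a new level-one constituent. The number of segments is at most

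$$1+4\kappa n+2(n/L+1)\le6n/L.$$

On each segment, the equality $w_t=w_t'$ holds everywhere or nowhere. Applying (A9) to the segments of the second kind gives

$$\frac1n\sum_{t=1}^n\mathrm{TV}\big(\chi(w_t),\chi(w_t')\big)\ge(1-2\delta)\Delta_0-6\delta\ge\Delta_0-8\delta.\tag{A11}$$

*Step 3: A decoder.* Let $P_w$ be the product of the distributions $\chi(w_t)$, with expectation $\mathbf E_w$. For each pair of schemes, define the test

$$F_{w,w'}(x):=\frac1n\#\{t:\chi(w_t)(x_t)>\chi(w_t')(x_t)\}.$$

This function is 1-Lipschitz with respect to $d$. The difference $\mathbf E_wF_{w,w'}-\mathbf E_{w'}F_{w,w'}$ equals the left-hand side of (A11).

Let $A_w$ be the set of $x\in\mathbb X^n$ such that $|F(x)-\mathbf E_wF|\le\delta$ for all tests $F$. Hoeffding's inequality and a union bound give

$$P_w(\mathbb X^n\setminus A_w)\le2^{2\delta^2n+o(n)}e^{-2\delta^2n},\tag{A12}$$

which decays exponentially.

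Let $A_{n,u}$ be the union of the sets $A_w$ over schemes with $u_j=u$. By (A11) and the Lipschitz property, sets $A_{n,u}$ with different $u$ are at distance at least

$$\Delta_0-10\delta>2(\epsilon+\delta).$$

We may therefore define $\mathrm{Dec}_n(x):=u$ if $d(x,A_{n,u})\le\epsilon+\delta$, and let the decoder report failure if there is no such $u$. The sets and the decoder are computable. They do not depend on the checksums.

Whatever checksums are used, the block $X_1^n$ of a Rosetta process has conditional law $P_w$, given $V$ and $\omega$, for a scheme $w$ with the true rules. The only exception is the exponentially unlikely event that $\omega_1^n$ has more than $2\kappa n$ zeros. By (A12) and the Borel–Cantelli lemma, almost surely

$$X_1^n\in A_{n,u_j}\quad\text{for all large }n,\text{ where }\ell_j\le n<\ell_{j+1}.\tag{A13}$$

Let $g_0$ return the first $k_j$ bits of the decoded rule, and $2$ in all other cases. Then (A13) and (10) prove (b).

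*Step 4: Checksums.* Fix a computable enumeration $e_1,e_2,\dots$ of the randomized finite codes from $\mathbb X$ to $\mathbb X$. Suppose that the checksums of levels below $j$ have been chosen, and consider a candidate $\mathrm{cs}_j$.

A *case* consists of a message $m\in\{0,1\}^{k_j}$, two labels from $Q_j$, an offset, and an index $i\le j$. There are $j\ell_j2^{5k_j}$ cases. In a given case, form the rules $u_2,\dots,u_j$ as if $z_1^{k_j}=m$. Expand the labels and generate a text $S$ of length $\ell_j$ from the offset, with random hesitations and emissions. A *forgery* is the event that

$$\mathrm{Dec}_{\ell_j}(e_i(S))=(m',\mathrm{cs}_j(m'))\quad\text{for some }m'\ne m.$$

Suppose that $\mathrm{cs}_j$ is a uniformly random function. The decoded string depends on this function only through $\mathrm{cs}_j(m)$. For $m'\ne m$, the value $\mathrm{cs}_j(m')$ is uniform and independent of it. Hence the expected probability of forgery in each case is at most $2^{-6k_j}$.

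Consequently, for some $\mathrm{cs}_j$, the sum of the forgery probabilities over all cases is at most $j\ell_j2^{-k_j}$. We choose the lexicographically first such function. All the probabilities involved are rational and can be computed exactly, so this choice is computable uniformly in $j$.

The bounds $j\ell_j2^{-k_j}$ are summable by (10). Given $V$, the block $X_1^{\ell_j}$ is generated as in one of the cases, with $m=z_1^{k_j}$. By the Borel–Cantelli lemma, for every $z$ and every fixed $i$, almost surely

$$e_i\text{ produces a forgery from }X_1^{\ell_j}\text{ for only finitely many }j.\tag{A14}$$

*Step 5: Deciphering.* Fix a computable enumeration $f_1,f_2,\dots$ of the deterministic finite codes from all finite alphabets to $\mathbb X$. Each code treats symbols outside its input alphabet as $0$.

Given a string $y$ with $\ell_j\le|y|<\ell_{j+1}$, say that $f_i$ *accepts* a message $m\in\{0,1\}^{k_j}$ if

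$$d\big(f_i(y_1^{\ell_j}),\,A_{\ell_j,(m,\mathrm{cs}_j(m))}\big)\le\epsilon.$$

Each code accepts at most one message. The extractor $g_1$ finds the least $i\le j$ that accepts a message and returns the bits of that message. It returns $2$ in all other cases.

Let $Y$ be an $\epsilon$-intelligible rendering of $X$. Some finite code $f_{i^*}$ recovers $X$ from $Y$ with error probability less than $\epsilon$. By the ergodic theorem and (A13), almost surely $f_{i^*}$ accepts $z_1^{k_j}$ for all large $j$.

Now fix $i\le i^*$. The process $f_i(Y)$ is a rendering of $X$, so some randomized finite code $e_{i'}$ approximates it with error probability less than $\delta$. Almost surely, for all large $j$,

$$d\big(f_i(Y_1^{\ell_j}),e_{i'}(X_1^{\ell_j})\big)\le\delta.$$

If $f_i$ accepts a false message at such a level, then $e_{i'}$ produces a forgery. By (A14), this happens only finitely often.

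There are only finitely many indices $i\le i^*$. Hence, almost surely, $g_1$ returns $z_1^{k_j}$ at all large levels. Together with (10), this proves (c).

*Step 6: Mixing, entropy, and complexity.* The process $(T^{N_t}V,\omega_t)_{t\in\mathbb Z}$ is stationary, and therefore so is $X$. The Markov chain $T^{N_t}V$ has the transition operator

$$\mathcal Mf=\kappa f+(1-\kappa)f\circ T.$$

For $|\zeta|=1$ and $\zeta\ne1$, we have $|\kappa+(1-\kappa)\zeta|<1$. The spectral theorem and the ergodicity of $V$ thus give $\mathcal M^tf\to\mathbf Ef$ in $L^2$.

For a cylinder set $C$ depending on positive coordinates, take $f(V):=P(X\in C\mid V)$. Then

$$P(T^tX\in C\mid V,X_{-\infty}^0)=\mathcal M^tf(V)\to P(X\in C).$$

Conditioning on $X_{-\infty}^0$ alone proves the K-property, since other cylinder sets are shifts of these.

Conditioning on $V$ and $\omega$, and using (A8), we obtain $h(X)\ge\mathbf E\,H(\chi(V_0))\ge h$.

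For $\ell_{j-1}<n\le\ell_j$, the block $V_0^n$ is determined by $z_1^{k_j}$, two labels from $Q_j$, an offset, and $n$. By (10), $K(V_0^n)\le n^{\beta+o(1)}$. The conditional law of $X_1^n$ given $V_0^n$ is computable, so

$$\mathbf E\,K(X_1^n)\le n^{\beta+o(1)}+H(X_1^n\mid V_0^n).$$

Given $V_0^n$, the block $X_1^n$ is independent of $X_{-\infty}^0$. Hence

$$H(X_1^n\mid V_0^n)\le H(X_1^n\mid X_{-\infty}^0)=nh(X).$$

This gives $\beta_K(X)\le\beta$ and completes (a). For random $z$, part (b) gives $\beta^*(X)\ge\beta$, so all exponents in (3) equal $\beta$. □
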